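# Global Solution of Variational Bayesian Matrix and Tensor Completion Recovers the Rank of Gaussian Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) factorization is usually run with too many components, in the expectation that estimating the prior variances will switch off the surplus. This effect has been proved for fully-observed matrices, where the global solution has an analytic form. In this paper, we prove it for matrices with missing entries and for tensors. We assume Gaussian true factors and noise, entries observed independently at random, and modes of comparable size $n$. Let the true rank be fixed, and let the model have at most $\sqrt n$ components and sufficiently many observations per parameter. Then, with probability tending to one, the global solution keeps exactly the true number of components in two regimes. The first is matrix completion from $n\,\mathrm{polylog}(n)$ entries, when the signal-to-noise ratio (SNR) is at least polylogarithmic per row and bounded per entry. The second is tensor completion of any order from a fixed fraction of the entries, when the components have comparable strength and the SNR per row diverges, however slowly, at most at a polynomial rate. For tensors with only $n\,\mathrm{polylog}(n)$ observed entries, thresholding the solution gives the rank if the SNR per row exceeds a fixed power of $\log n$ and of the number of components. The results hold under both factor-wise and column-wise independence, with known or estimated noise variance.

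## 1 Introduction

A main attraction of variational Bayesian (VB) matrix factorization is automatic dimensionality selection [4]. When the prior variances are estimated by minimizing the free energy, some of them become zero, and the remaining components give an estimate of the rank. Methods built on this effect are widely used for matrix completion [3, 11, 17] and tensor completion [25].

The theory covers only the case where a singular value decomposition is available. Nakajima, Sugiyama and Babacan [14] proved that, for a fully-observed matrix, the global solution under matrix-wise independence is column-wise independent, and therefore has an analytic form (see also [15]). They left missing entries and tensors as future work. Nakajima et al. [16] then combined the analytic form with random matrix theory, and obtained a sufficient condition for exact rank recovery. That argument does not extend to missing entries or tensors, where no such formula is known.

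Other results address different questions. Alquier and Ridgway [2] bound the estimation error of tempered VB for matrix completion. Chérief-Abdellatif [6] proves oracle inequalities for model selection by a penalized variational bound, and Zhang and Yang [24] prove selection consistency in regular parametric models. Spectral methods can estimate the rank of an incomplete matrix [10]. To our knowledge, no result shows that the usual VB objective, with no tempering and no added penalty, finds the rank of an incomplete matrix or of a tensor.

The main contribution of this paper is such a result, for data with Gaussian factors and randomly missing entries (Theorem 1). It needs no formula for the solution, and it identifies the mechanism of pruning. A component that fits noise has strongly dependent factors under the Bayes posterior, so assuming them independent costs free energy of order $n$. A clear true component pays much less. The independence assumption is in fact needed: for fully-observed tensors, maximizing the exact marginal likelihood overestimates the rank with probability at least $1/2-o(1)$ (Proposition 1).

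## 2 Formulation

In this section, we describe the model, its two VB approximations, and the data.

### 2.1 Probabilistic Matrix and Tensor Factorization

Consider arrays of order $N\ge2$ and size $n_1\times\dots\times n_N$, where $3\le n\le n_k\le\beta n$. Matrices are the case $N=2$. We observe a set $\Omega$ of $m$ entries $e=(e_1,\dots,e_N)$. The model with $H$ components is

$$Y_e=X_e+\sigma\xi_e\quad(e\in\Omega),\qquad X_e=\sum_{h=1}^Hc_h\prod_{k=1}^NA_k(e_k,h),\tag{1}$$

where the $\xi_e$ and the entries of the factors $A_k\in\mathbb R^{n_k\times H}$ are independent standard Gaussians. The hyperparameter is $\theta=(c_1,\dots,c_H,\sigma)$, with $c_h\ge0$ and $\sigma>0$. Giving each column its own prior variance, as in [14], yields the same model, with the *amplitude* $c_h$ equal to the product of the standard deviations. Component $h$ is *active* if $c_h>0$.

We write $\mathbf a_{kh}$ for column $h$ of $A_k$, and $R=Y-X$ for the residual. *Row* $(k,i)$ has the parameter $A_k(i,\cdot)$ and the observed entries $\Omega_{ki}=\{e\in\Omega:e_k=i\}$. We put $\phi^k_{eh}=\prod_{l\ne k}A_l(e_l,h)$.

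For arrays, the inner product, the Euclidean norm $\|\cdot\|$ and the norm $\|\cdot\|_1$ are taken over $\Omega$ only. The Euclidean norm of a vector is $|\cdot|$, and $\|W\|_{\rm op}$ is the maximum of $\langle W,u_1\otimes\dots\otimes u_N\rangle$ over unit vectors. The *rank* of a full array is the least number of outer products that sum to it.

### 2.2 Empirical VB and SimpleVB Approximations

Let $\pi$ be the prior of $A=(A_1,\dots,A_N)$, and let $Z_\theta$ be the marginal density of $Y$ given $\Omega$. The free energy of a trial distribution $q$ is

$$F(q,\theta)=\frac m2\log(2\pi\sigma^2)+\frac{E_q\|R\|^2}{2\sigma^2}+\mathrm{KL}(q\|\pi)=\mathrm{KL}\big(q\,\|\,p_\theta(\cdot|Y)\big)-\log Z_\theta.\tag{2}$$

The *VB* approximation requires the factors $A_k$ to be independent under $q$. The *simpleVB* approximation requires all columns to be independent. Everything below applies to both. A *global solution* minimizes $F$ over $q$ and the amplitudes, and also over $\sigma$ if it is unknown.

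Optimizing one block at a time shows that we may take the rows to be independent nondegenerate Gaussians. Their covariances $\Sigma_{ki}$ are diagonal for simpleVB. A *stationary point* is a point of this family where the derivatives of $F$ vanish with respect to the means, the covariances, the active amplitudes and, if it is unknown, $\sigma$. Every stationary point satisfies

$$(\Sigma_{ki}^{-1})_{hh}=1+\frac{c_h^2}{\sigma^2}\sum_{e\in\Omega_{ki}}E_q(\phi^k_{eh})^2,\qquad E_q|\mathbf a_{kh}|^2=n_k,\tag{3}$$

$$\sum_{e\in\Omega_{ki}}E_qR_e^2\le\sum_{e\in\Omega_{ki}}Y_e^2+2\sigma^2H.\tag{4}$$

The first equation is the usual covariance update. For the others, we follow the idea of [14] and restrict $F$ to a family of transformations of the solution. The map $(\mathbf a_{kh},c_h)\mapsto(t\mathbf a_{kh},c_h/t)$ leaves $X$ unchanged and gives the second equation. Scaling row $(k,i)$ gives

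$$\sum_{e\in\Omega_{ki}}E_q[R_eX_e]=\sigma^2\big(E_q|A_k(i,\cdot)|^2-H\big)\ge-\sigma^2H,$$

and (4) follows by expanding $Y_e^2=(R_e+X_e)^2$.

### 2.3 Assumption on the Data

Each entry belongs to $\Omega$ independently with probability $p\in(0,1]$. We write $P_\theta$ and $E_\theta$ for the joint law of $(A,\Omega,Y)$ and its expectation. The data follow $P_{\theta_*}$, where $\theta_*$ has noise level $\sigma_*$ and exactly $r\ge1$ nonzero amplitudes $\lambda_1\ge\dots\ge\lambda_r$. The true array is $X^*$, and $Z_*=Z_{\theta_*}$. We put

$$d=pn^{N-1},\qquad s=d\lambda_r^2/\sigma_*^2,\qquad\bar s=d\lambda_1^2/\sigma_*^2.$$

Up to constants, $d$ is the number of observations per row, and $s$ is the SNR per row of the weakest component.

## 3 Rank Recovery by the Global Solution

**Theorem 1** *There are constants $b=b(N)$ and $C_0=C_0(N,\beta)$ with the following property. Let the data be as in Section 2.3, with $r\le H\le d/C_0$. Suppose that, for some $T\ge C_0$,*

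$$\kappa:=\min\Big\{s,\ \frac d{\log n},\ \frac n{H\log n}\Big\}\ \ge\ \big(Tr\log(3+\bar s)\big)^b.\tag{5}$$

*Then, with probability at least $1-1/T$, a global solution exists, and the following holds for every stationary point $(\hat q,\hat\theta)$ whose free energy is within $n/(Tr)^b$ of the global minimum. Order its amplitudes as $\hat c_1\ge\dots\ge\hat c_H$.*

*(a) We have $\sigma_*/C_0\le\hat\sigma\le C_0\sigma_*$ and $\hat c_r>0$. For all $h>r$, we have $d\hat c_h^2\le\sigma_*^2/T$.*

*(b) Exactly $r$ components are active if either $T\ge C_0/p$, or $N=2$ and $T\ge C_0r^2(1+\lambda_1^2/\sigma_*^2)\log^3n$.*

*(c) If $s\ge(TH)^b$, then $d\hat c_r^2\ge T\sigma_*^2$.*

The basic idea of the proof is as follows. At the true hyperparameter, VB loses much less than $n$ in free energy. No other hyperparameter explains the data much better than the truth. Hence a global solution is close to the exact posterior of *its own* model, and it behaves like a sample from that model. We then exclude a surplus component according to its strength:

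- A strong one would make the data differ from rank $r$ plus noise.
- A moderate one would make the posterior far from independent.
- A weak one cannot be stationary, under the conditions of (b).

The proof occupies Sections 3.1–3.7. We take $b=(4N+2)(4N+22)$ and rescale so that $\sigma_*=1$. The letter $C$ and the symbols $\lesssim$, $\gtrsim$ refer to constants that depend only on $N$ and $\beta$. The constant $C_0$ is chosen last, and is large compared with all of them. Note that $\min(n,d)\ge\kappa\ge(Tr)^b$.

### 3.1 Low-Rank Arrays on the Observed Entries

VB does not constrain the size of individual entries, so we control low-rank arrays through their signs, as in [18]. By Warren's theorem [22], $M\ge D$ real polynomials of degree at most $N$ in $D$ variables have at most $(8\mathrm eNM/D)^D$ sign patterns. Consequently, the sets $\{e:U_e>0\}$ with $\operatorname{rank}U\le\rho$ have VC dimension at most $C\rho n$.

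With $\operatorname{sign}0=-1$, define the seminorm

$$\|W\|_{(\rho)}=\max_{\operatorname{rank}U\le\rho}|\langle W,\operatorname{sign}U\rangle|.$$

It equals $\|W\|_1$ if $\operatorname{rank}W\le\rho$, and it is always at most $\sqrt m\|W\|$. For a class of subsets of $m$ points with VC dimension $v$, Dudley's entropy bound gives $E\max_S|\sum_{e\in S}\xi_e|\lesssim\sqrt{mv}$ [21, Chapter 8]. Thus, for every $\Omega$,

$$E\|\xi\|_{(\rho)}\lesssim\sqrt{mn\rho}.\tag{6}$$

**Lemma 1** *Let $X$ be as in (1), with $\rho$ components whose amplitudes are all at least $c$. Suppose $\min(n,d/\log n)\ge C\rho^3$. With probability at least $1-C\exp(-n/(C\rho))$, every $U$ of rank less than $\rho$ satisfies $|X_e-U_e|\ge c/(C\rho^{N+2})$ on at least $nd/(C\rho^2)$ observed entries.*

(Proof) Divide the rows of $A_1$ and $A_2$ into $\rho\times\rho$ blocks, discarding remainders. With probability at least $3/4$, every row of a given block is at distance at least $1/(4\rho)$ from the span of its other rows. We then call the block good. Its inverse has Frobenius norm at most $4\rho^{3/2}$.

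For $k\ge3$, call a row good if all its entries have modulus at least $1/(4\rho)$. This also has probability at least $3/4$. By Hoeffding's inequality, at least half of the blocks or rows in each mode are good, except with the stated probability.

Two good blocks, together with a good row from each other mode, define a $\rho\times\rho$ submatrix of $X$ with smallest singular value $\gtrsim c\rho^{-N-1}$. The corresponding submatrix of $U$ is singular. Hence the two differ in some entry by at least $t=c/(C\rho^{N+2})$. The submatrices are disjoint, so $S_U=\{e:|X_e-U_e|\ge t\}$ has $\gtrsim n^N/\rho^2$ elements.

Given $X$, Warren's theorem bounds the number of distinct sets $S_U$ by $\exp(C\rho n\log n)$. Each contains at least half its expected number of observations, except with probability $\exp(-nd/(C\rho^2))$. A union bound completes the proof. □

### 3.2 Free Energy at the True Hyperparameter

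**Lemma 2** *There is a random product Gaussian distribution $q_1$ such that*

$$E\big[F(q_1,\theta_*)+\log Z_*\big]\lesssim r^3\kappa^{-1/(4N+2)}\,n\log\bar s.$$

(Proof) In this proof, $A$ denotes the $r$ true columns of each factor, $X=X^*$, and $\|\cdot\|_{L^t}$ is a moment norm with $t\le8N$. Inactive columns are left at their prior. Put

$$d_k=p\prod_{l\ne k}n_l,\qquad s_{kh}=d_k\lambda_h^2,\qquad D=r\sum_kn_k,\qquad\mathcal L=\frac12\sum_{k,h}n_k\log s_{kh}.$$

We have $-E\log Z_*=\frac12\log(2\pi\mathrm e)Em+I(A;Y|\Omega)$. It therefore suffices to show that

$$EF(q_1,\theta_*)\le\tfrac12\log(2\pi\mathrm e)Em+\mathcal L+Cr^2n\kappa^{-1/2},\tag{7}$$

$$I(A;Y|\Omega)\ge\mathcal L-Cr^3\kappa^{-1/(4N+2)}n\log\bar s.\tag{8}$$

*Proof of (7).* Let $q_1$ be the law of $A'=A+\eta+\zeta$ given $(A,\Omega,\xi)$. Here the $\zeta_k(i,h)\sim\mathcal N(0,1/s_{kh})$ are independent, and

$$\eta_k(i,h)=\frac1{d_k\lambda_h}\sum_{e\in\Omega_{ki}}\xi_e\phi^k_{eh}.$$

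Each coordinate contributes $\frac12\log s_{kh}+1/s_{kh}$ to $E\,\mathrm{KL}(q_1\|\pi)$. Its perturbation $\eta+\zeta$ has $L^t$ norm $\lesssim s_{kh}^{-1/2}$, also conditionally on a given entry being observed.

Let $X'$ and $\phi'$ be computed from $A'$. Gaussian integration by parts gives

$$E\langle\xi,X'-X\rangle=\sum_ep\sum_{k,h}d_k^{-1}E[\phi^k_{eh}\phi'^k_{eh}\,|\,e\in\Omega]=D\big(1+O(s^{-1/2})\big).$$

Write $X'-X=L_\eta+L_\zeta+Q$, where $L_\eta$ and $L_\zeta$ are the terms linear in $\eta$ and $\zeta$. These two are uncorrelated. Moreover, $E\|L_\zeta\|^2=D$ and $E\|Q\|^2\lesssim r^2n/s$. Next, $E\|L_\eta\|^2=E\sum_{e,e'\in\Omega}\Pi_{ee'}^2$, where

$$\Pi_{ee'}=\sum_{k:\,e_k=e'_k}d_k^{-1}\sum_h\phi^k_{eh}\phi^k_{e'h}.$$

Pairs that agree only in mode $k$ have $E\Pi_{ee'}^2=r/d_k^2$, and their expected number is at most $n_kd_k^2$. Pairs that agree in two or more modes have $E\Pi_{ee'}^2\lesssim r^2/d^2$, and their expected number is $\lesssim nd+d^2$. Thus $E\|L_\eta\|^2\le D+Cr^2(n/d+1)$.

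Altogether, $E\|Y-X'\|^2\le Em-2D+2D+Cr^2n\kappa^{-1/2}$, which proves (7).

*Proof of (8).* We reveal a small fraction of the rows, a device known as pinning [13], and estimate the others. Put

$$\alpha=\kappa^{-1/(2N+1)},\qquad z=(\alpha^Nd)^{-1/2},\qquad\varepsilon=(\alpha^N\kappa)^{-1/2}.$$

Then $\max(z,z/\lambda_h,n^{-1/2})\le\varepsilon\le\sqrt\alpha$ and $z\varepsilon=\sqrt{\alpha/d}$. Call the first $\lceil\alpha n_k\rceil$ rows of each mode *pinned*, and the others *free*.

For a free row $(k,i)$, consider its observed entries whose other indices are all pinned. Their expected number is $d'\ge\alpha^Nd$. Let $G$ be the sum of the $r\times r$ matrices $\phi^k_e(\phi^k_e)^\top$ over these entries. Then $EG=d'I$. Terms that share no pinned row are independent, so each entry of $G$ has variance $\lesssim d'+d'^2/(\alpha n)$. Call the row *bad* unless $G\succeq d'I/2$. By Chebyshev's inequality, it is bad with probability $\lesssim r^2\alpha$.

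Let $\mathcal F$ reveal $\Omega$, the pinned rows and the bad rows. Badness depends only on $\Omega$ and the pinned rows. Given $\mathcal F$, the remaining coordinates are therefore still independent standard Gaussians.

For a free row that is not bad, let $\bar A_k(i,\cdot)$ be the least squares estimate from the entries just considered. For a bad row, let it be the true value. The error $w=\bar A-A$ satisfies $\|w_k(i,h)\|_{L^t}\lesssim z/\lambda_h$. It is independent of the free rows of $A$. It is also independent of $\Omega$ and $\xi$ on the entries whose indices are all free.

We now improve this estimate, say for a free row $(1,i)$. Let $\sum'$ run over the entries of this row whose indices are all free. The expected number of observed ones is $d''\ge(1-2\alpha)^Nd_1$. With $\bar X$ and $\bar\phi$ computed from $\bar A$, put

$$\hat A_1(i,h)=\bar A_1(i,h)+\frac1{d''\lambda_h}{\sum_e}'1_{e\in\Omega}(Y_e-\bar X_e)\bar\phi^1_{eh}.$$

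Let $[x,y]$ denote the average of $x_jy_j$ over the free rows of a mode. Then $\lambda_h(\hat A_1(i,h)-A_1(i,h))=S_1+S_2+S_3+S_4$, where

$$S_1=\frac1{d''}{\sum_e}'1_{e\in\Omega}\,\xi_e\bar\phi^1_{eh},\qquad S_2=\frac1{d''}{\sum_e}'(1_{e\in\Omega}-p)(X_e-\bar X_e)\bar\phi^1_{eh},$$

$$S_3=\sum_g\lambda_gw_1(i,g)\Big(\delta_{gh}-\prod_{k\ge2}[\bar{\mathbf a}_{kg},\bar{\mathbf a}_{kh}]\Big),$$

$$S_4=\sum_g\lambda_gA_1(i,g)\Big(\prod_{k\ge2}[\mathbf a_{kg},\bar{\mathbf a}_{kh}]-\prod_{k\ge2}[\bar{\mathbf a}_{kg},\bar{\mathbf a}_{kh}]\Big).$$

The terms within $S_1$ are uncorrelated, as are those within $S_2$, and $\|X_e-\bar X_e\|_{L^4}\lesssim rz$. Hence $\|S_1\|_{L^2}\le(1+C\varepsilon)/\sqrt{d''}$ and $\|S_2\|_{L^2}\lesssim rz/\sqrt d$. Since $w$ is independent of the free rows,

$$\big\|[\bar{\mathbf a}_{kg},\bar{\mathbf a}_{kh}]-\delta_{gh}\big\|_{L^t}\lesssim\varepsilon,\qquad\lambda_g\big\|[w_k(\cdot,g),\bar{\mathbf a}_{kh}]\big\|_{L^t}\lesssim z(n^{-1/2}+\varepsilon).$$

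By Hölder's inequality, $\|S_3+S_4\|_{L^2}\lesssim rz\varepsilon$. So every free coordinate has an estimator, based on $(Y,\mathcal F)$, with mean squared error at most $M=(1+Cr\sqrt\alpha)^2/s_{kh}$.

By conditional independence of the coordinates,

$$I(A;Y|\Omega)\ge I(A;Y|\mathcal F)\ge\sum_{k,i,h}I(A_k(i,h);Y|\mathcal F).$$

Let $g\ge1-Cr^2\alpha$ be the probability that a given free row is not bad. The Gaussian maximum entropy bound and Jensen's inequality show that each of its terms is at least

$$\tfrac g2\log(g/M)\ge\tfrac g2\log s_{kh}-Cr^2\sqrt\alpha.$$

Summing over the free rows gives (8). □

### 3.3 The Solution Behaves Like a Sample from Its Own Model

Chernoff bounds, Gaussian concentration, (6) and Lemma 1 show that the following hold with probability at least $1-C/n$:

- We have $m\ge nd/2$, and every row has at most $Cd$ observations.
- The true noise satisfies $\|\xi\|^2\le2m$, $\|\xi\|_1\ge0.7m$, and $\|\xi\|_{(\rho)}\le C\sqrt{mn\rho}$ for all $\rho\ge1$.
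- The conclusion of Lemma 1 holds for $X^*$, with $\rho=r$ and $c=\lambda_r$.

Let $q_0$ be defined like $q_1$, but with $\eta=0$. Then $F(q_0,\theta_*)-\frac m2\log2\pi-\frac12\|\xi\|^2$ is nonnegative and has mean $\lesssim r^2n\log\bar s$. The quantity in Lemma 2 is also nonnegative, by (2). Put

$$B=n/(Tr)^{4N+18}\ \ge1.$$

By Markov's inequality and (5), with probability at least $1-1/(2T)-C/n$ we have, in addition,

$$\inf F\le\tfrac m2\log2\pi+2m,\qquad\inf F\le-\log Z_*+B/4.\tag{9}$$

We work on these events. Below we discard a bounded number of further events, each of probability at most $C/n$. The total failure probability is then at most $1/T$.

*Existence and first bounds.* Let $\operatorname{rank}U\le H$ and $\Delta=U-X^*$. Wherever $\xi_e$ and $\Delta_e$ have different signs, $|\xi_e-\Delta_e|\ge|\xi_e|$. Since $H\le d/C_0$, this gives

$$\|Y-U\|_1\ge\tfrac12\big(\|\xi\|_1-\|\xi\|_{(2H)}\big)\ge m/4.$$

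Hence $\|R\|^2\ge m/16$ always. By (2), on the sublevel set $\{F\le\frac m2\log2\pi+3m\}$ we have

$$1/C\le\sigma\le C,\qquad E_q\|R\|^2\le Cm,\qquad\mathrm{KL}(q\|\pi)\le Cm.\tag{10}$$

In particular, $\Sigma_{ki}\succeq\exp(-Cm)I$. The Schur product theorem then gives $\mathrm{Var}_qX_e\ge\exp(-Cm)\sum_hc_h^2$, so $c_h\le\exp(Cm)$. The sublevel set is therefore compact, and a global solution exists.

Fix a stationary point $(\hat q,\hat\theta)$ as in the theorem. It lies in this sublevel set, which proves the claim about $\hat\sigma$.

The next lemma gives a lower bound on the active amplitudes.

**Lemma 3** *Let $h$ be active at a stationary point, and suppose $m\ge1$. Let $u_k$ be the conditional mean of $\mathbf a_{kh}$ under $q$, given the columns of all other components. Put $U_k^2=E_q|u_k|^2$. Then $0<U_k^2\le n_k$, and*

$$U_1U_2\le\frac{c_h}{\sigma^2}E_q\langle R,u_1\otimes\dots\otimes u_N\rangle.\tag{11}$$

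*In particular,*

$$c_h^2\gtrsim\frac{\sigma^4}{n^{N-2}E_q\|R\|_{\rm op}^2}.\tag{12}$$

(Proof) By (3), $U_k^2=\sum_i\big(1-1/(\Sigma_{ki}^{-1})_{hh}\big)\in(0,n_k]$.

Let $V_0=u_1\otimes\dots\otimes u_N$. Let $V$ be the outer product with $u_k$ in mode $k$ and $\mathbf a_{lh}$ in each other mode $l$. The shear $\mathbf a_{kh}\mapsto\mathbf a_{kh}+tu_k$ preserves the variational family and the entropy. Stationarity in $t$ gives $U_k^2=c_h\sigma^{-2}E_q\langle R,V\rangle$.

Given the other components, $V-V_0$ has mean zero. Therefore

$$E_q\langle R,V-V_0\rangle=-c_hE_q\|V-V_0\|^2\le0.$$

Taking $k=1$ and $k=2$ proves (11). The $u_k$ are independent, so the expectation in (11) is at most $(E_q\|R\|_{\rm op}^2)^{1/2}\prod_kU_k$. This gives (12). □

*Rounding.* By (10) and (12), all active amplitudes lie in $[n^{-C},\exp(Cm)]$. Let $\Theta$ be the set of hyperparameters whose nonzero coordinates have the form $\exp(jn^{-N})$, with integers $|j|\le n^{3N}$. Then $\log|\Theta|\lesssim H\log n$.

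Round $\hat\theta$ down to $\tilde\theta\in\Theta$. Rescale the columns of $A_1$ so that the law of $X$ is unchanged, and call the resulting distribution $\tilde q$. By (3) and (10), this changes $F$ by at most $C$. Thus (5) and (9) give

$$F(\tilde q,\tilde\theta)+\log Z_*+\log(n|\Theta|)\le B.\tag{13}$$

*Change of measure.* The following argument combines the exponential inequality of PAC-Bayesian analysis [23] with the planting method [1]. Fix in advance a function $f_\theta(A,\Omega,Y)$ for each $\theta\in\Theta$. By Fubini's theorem,

$$E_{\theta_*}\Big[\frac{Z_\theta}{Z_*}E_{p_\theta(\cdot|Y)}\exp f_\theta\Big]=E_\theta\exp f_\theta.$$

With probability at least $1-1/n$, the quantity in brackets is at most $n|\Theta|$ times its mean for every $\theta\in\Theta$. We combine this with (2), (13) and the inequality $E_qf\le\mathrm{KL}(q\|p)+\log E_p\exp f$, and obtain

$$E_{\tilde q}f_{\tilde\theta}\le B+\log E_{\tilde\theta}\exp f_{\tilde\theta}.$$

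We use three consequences, for a bounded number of families of events and seminorms specified in advance.

- **(T1)** $\mathrm{KL}(\tilde q\,\|\,p_{\tilde\theta}(\cdot|Y))\le B$.
- **(T2)** An event with $P_{\tilde\theta}$-probability at most $\exp(-t)$ has $\tilde q$-probability at most $2B/t$.
- **(T3)** Suppose that, for every $\Omega$, a seminorm $g\le\|\cdot\|$ satisfies $Eg(\xi)\le\gamma$. Then $E_{\hat q}\,g(R)^2\lesssim\gamma^2+B$.

For (T1), take $f=0$ in the Markov bound, and use (2) and (13). For (T2), take $t$ times the indicator of the event. For (T3), take $f=g(R)^2/(8\sigma^2)$. Under $P_\theta$ we have $R=\sigma\xi$, so Gaussian concentration gives $\log E_\theta\exp f\le\gamma^2/4+2$. Rounding did not change the law of $R$.

### 3.4 No Surplus Component Is Strong

In Sections 3.4–3.6 we assume $H>r$ and $\hat c_{r+1}>0$, since otherwise there is nothing to prove. We first show that

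$$d\tilde c_{r+1}^2\lesssim r^{2N+9}.\tag{14}$$

Let $\mathcal T$ be the event that $\|Y-U\|_{(4r+2)}\le C_1n\sqrt{rd}$ for some $U$ of rank at most $r$. For a suitable constant $C_1$, the actual data belong to $\mathcal T$, as $U=X^*$ shows.

Under $P_\theta$, write $Y=X'+W$, where $X'$ is the sum of the $r+1$ strongest components. Let $X''$ be an independent copy of $X'$. Conditioning on $(\Omega,W)$ and using Jensen's inequality, we see that $P_\theta(\mathcal T)^2$ is at most the probability that both $X'+W$ and $X''+W$ belong to $\mathcal T$.

In that case, there is a $U$ of rank at most $2r$ with

$$\|X'-X''-U\|_1=\|X'-X''-U\|_{(4r+2)}\le2C_1n\sqrt{rd}.$$

On the other hand, Lemma 1 applies to $X'-X''$ with $\rho=2r+2$. Except with probability $C\exp(-n/(Cr))$, it bounds the left side below by $nd\,c_{r+1}/(Cr^{N+4})$.

Hence $P_\theta(\mathcal T)\le\exp(-n/(Cr))$ whenever $dc_{r+1}^2$ exceeds a large constant times $r^{2N+9}$. If $\tilde\theta$ were such a hyperparameter, (T2) would give $1=\tilde q(\mathcal T)\le CrB/n<1$. This proves (14).

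### 3.5 No Surplus Component Is Moderate

Let $h=r+1$, $\gamma=\tilde c_h/\tilde\sigma$ and $\tau=d\gamma^2$. We will prove that

$$\mathrm{KL}(\tilde q\,\|\,p_{\tilde\theta}(\cdot|Y))\gtrsim\frac{n\tau}{(1+\tau)^2}.\tag{15}$$

This cost corresponds to the Onsager term that naive mean-field theory omits [19]. With (T1) and (14), it gives $\tau\lesssim r^{4N+18}B/n\le T^{-2}$. Hence $d\hat c_{r+1}^2\le1/T$, as claimed in (a).

Put $x=\mathbf a_{1h}$, $y=\mathbf a_{2h}$ and $\psi_e=\prod_{k\ge3}A_k(e_k,h)$. Let $\mathcal C$ denote all columns other than $x$ and $y$. Summing over the observed entries with $(e_1,e_2)=(i,j)$, define

$$w_{ij}=\gamma^2\sum_e\psi_e^2,\qquad\nu_{ij}=\frac\gamma{\tilde\sigma}\sum_e\psi_eR_e,\qquad K_{ij}=\nu_{ij}+w_{ij}x_iy_j.$$

Neither $K_{ij}$ nor $w_{ij}$ depends on $(x,y)$. Given $\mathcal C$, the posterior density of $(x,y)$ is proportional to

$$\exp\Big(\sum_{i,j}\big(K_{ij}x_iy_j-\tfrac12w_{ij}x_i^2y_j^2\big)-\tfrac12|x|^2-\tfrac12|y|^2\Big).$$

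The conditional precisions of $x_i$ and $y_j$ are $\Lambda_i=1+\sum_jw_{ij}y_j^2$ and $\Lambda'_j=1+\sum_iw_{ij}x_i^2$.

Under $\tilde q$ and given $\mathcal C$, the coordinates of $x$ and $y$ are independent Gaussians with deterministic variances. Let $\bar x_i$ be the mean of $x_i$, and let $v_j$ be the variance of $y_j$. Put $g_i=\sum_jK_{ij}y_j-\bar x_i\Lambda_i$. The chain rule and the formula for the divergence between Gaussians give two lower bounds on the left side of (15):

$$\mathrm{KL}\ge\sum_iE_{\tilde q}\frac{g_i^2}{2\Lambda_i},\qquad\mathrm{KL}\ge\frac12\sum_jE_{\tilde q}\big[v_j\Lambda'_j-1-\log(v_j\Lambda'_j)\big].\tag{16}$$

**Lemma 4** *There is a constant $C_2$ such that, under $P_{\tilde\theta}$, the following hold with probability at least $1-\exp(-n/C)$.*

*(i) At least 99% of the $\Lambda_i$, and at least 99% of the $\Lambda'_j$, are at most $C_2(1+\tau)$.*

*(ii) For every set $J$ of at least $n_2/2$ indices $j$, at least 99% of the indices $i$ satisfy*

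$$\inf_{t\in\mathbb R}\sum_{j\in J}(\nu_{ij}+tw_{ij}y_j)^2\ge\tau/C_2.$$

(Proof) Except with probability $\exp(-n/C)$, each $\mathbf a_{kh}$ has squared norm at most $2n_k$, and at least half of its entries have modulus at least $1/2$. We condition on such an $A$.

The $\Lambda_i$ are then independent, with means $\lesssim1+\tau$. The same holds for the $\Lambda'_j$. Markov's and Hoeffding's inequalities give (i).

For (ii), put $d_0=\min(d,n)$. For each pair $(i,j)$, the number of observed entries with $|\psi_e|\ge2^{2-N}$ is binomial with mean $\mu\gtrsim d/n$. By the Paley–Zygmund inequality, it is at least $\max(1,\mu/2)$ with probability $\gtrsim\min(1,\mu)$. Hence $w_{ij}\gtrsim\tau/d_0$ with probability $\gtrsim d_0/n$.

Given $\Omega$, the $\nu_{ij}\sim\mathcal N(0,w_{ij})$ are independent. So for each choice of sign, the events

$$\pm\operatorname{sign}(y_j)\,\nu_{ij}\ge\sqrt{\tau/(Cd_0)}$$

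are independent over $(i,j)$, and have probability $\gtrsim d_0/n$.

Fix $i$ and $J$. Except with probability $2\exp(-d_0/C)$, each sign occurs for $\gtrsim d_0$ indices $j\in J$. For any $t$, the indices belonging to one of the two signs satisfy $|\nu_{ij}+tw_{ij}y_j|\ge|\nu_{ij}|$, which gives the required inequality.

Different indices $i$ are independent. Since $d_0\ge T$ is large, (ii) fails with probability at most

$$2^{n_1+n_2}\big(2\exp(-d_0/C)\big)^{n_1/100}\le\exp(-n).\qquad\square$$

By (T2), properties (i) and (ii) also hold with $\tilde q$-probability at least $0.99$. Let

$$J=\{j:v_j\ge1/(10C_2(1+\tau))\}.$$

Suppose first that $|J|<n_2/2$. Under (i), at least $0.49n_2$ indices have $v_j\Lambda'_j\le1/10$. The second bound in (16) then gives $\mathrm{KL}\gtrsim n$, which implies (15).

Suppose now that $|J|\ge n_2/2$. Put $\Gamma_i=\sum_jv_j(\partial g_i/\partial y_j)^2$. We have

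$$\partial g_i/\partial y_j=\nu_{ij}+(x_i-2\bar x_i)w_{ij}y_j.$$

So under (i) and (ii), at least 98% of the indices $i$ satisfy $\Gamma_i/\Lambda_i\gtrsim\tau/(1+\tau)^2$.

Given $\mathcal C$, the function $g_i$ is a polynomial of degree at most two in the Gaussian vector $y$. Its Hermite expansion gives $E_{\tilde q}[\Gamma_i|\mathcal C]\le2E_{\tilde q}[g_i^2|\mathcal C]$. For such polynomials, the Carbery–Wright inequality [5] states that $P(g^2<\delta Eg^2)\le C\delta^{1/4}$. Together with Markov's inequality, this gives $g_i^2\gtrsim\Gamma_i$ with $\tilde q$-probability at least $0.8$.

For a uniformly chosen $i$, we thus have $g_i^2/\Lambda_i\gtrsim\tau/(1+\tau)^2$ with probability at least $0.77$. The first bound in (16) proves (15).

### 3.6 No Active Component Is Weak

We prove (b) by contradicting the bound $d\hat c_{r+1}^2\le1/T$.

For every $\Omega$, a net argument on the $N$ unit spheres gives $E\|\xi\|_{\rm op}\lesssim\sqrt n$. By (T3), $E_{\hat q}\|R\|_{\rm op}^2\lesssim n$. Then (12) gives $d\hat c_{r+1}^2\gtrsim p$. This settles the case $T\ge C_0/p$.

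Now let $N=2$, so that $d=pn$. We separate heavy and light rows, in the manner of Kahn and Szemerédi [8]. With probability at least $1-C/n$, we have $\max_eY_e^2\lesssim r^2(1+\lambda_1^2)\log^2n$, and

$$|\Omega\cap(I\times J)|\le C(|I|+|J|)\log n\quad\text{whenever }\min(|I|,|J|)\le\lceil1/p\rceil.\tag{17}$$

Indeed, the count in (17) has mean at most $2(|I|+|J|)$, so a Chernoff bound and a union bound over $I$ and $J$ apply.

In the notation of Lemma 3, put $u=u_1/U_1$ and $v=u_2/U_2$. Call $i$ *heavy* if $E_{\hat q}u_i^2>p$, and call $j$ heavy if $E_{\hat q}v_j^2>p$. Each mode has at most $1/p$ heavy rows. Let $u'$ and $v'$ be $u$ and $v$ with the heavy coordinates set to zero.

*Light entries.* The vector $(E_{\hat q}u_i'^2/p)_i$ has coordinates in $[0,1]$ and sum at most $1/p$. It is therefore a convex combination of indicators of sets of size at most $\lceil1/p\rceil$. The same holds for $v'$. By (17) and independence, $E_{\hat q}\|u'\otimes v'\|^2\lesssim p\log n$.

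Define the seminorm

$$\omega(W)=\sup_{x,y\ne0}\frac{\langle W,x\otimes y\rangle}{\|x\otimes y\|+\sqrt p\,|x||y|}\ \le\ \min\big(\|W\|,\ \|W\|_{\rm op}/\sqrt p\big).$$

If some row has more than $Cd$ observations, we set $\omega=0$ instead. A Gaussian matrix with at most $Cd$ nonzero standard entries in each row and column has expected norm $\lesssim\sqrt{d\log n}$ [20]. So (T3) gives $E_{\hat q}\omega(R)^2\lesssim n\log n$. By the Cauchy–Schwarz inequality,

$$E_{\hat q}\langle R,u'\otimes v'\rangle\lesssim\sqrt d\log n.$$

*Remaining entries.* View the observed entries with a heavy index $i$ as the edges of a bipartite graph. By (17), every subgraph has a vertex of degree at most $C\log n$. Removing such vertices one by one orients the edges so that all out-degrees are at most $C\log n$.

For a vertex $a$, let $z_a$ be the $L^2(\hat q)$ norm of the corresponding coordinate of $u$ or $v$. Then $\sum_az_a^2=2$. These edges contribute to $E_{\hat q}\langle R,u\otimes v\rangle$ at most

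$$\sum_{a\to a'}z_az_{a'}(E_{\hat q}R_{aa'}^2)^{1/2}\le\Big(\sum_{a\to a'}z_a^2\Big)^{1/2}\Big(\sum_{a\to a'}z_{a'}^2E_{\hat q}R_{aa'}^2\Big)^{1/2}.$$

The first factor is $\lesssim\sqrt{\log n}$. By (4) and $H\le d$, the second is $\lesssim r\sqrt{d(1+\lambda_1^2)}\log n$. The entries with a light $i$ and a heavy $j$ are treated in the same way.

Substituting these bounds in (11) gives

$$d\hat c_{r+1}^2\gtrsim\frac1{r^2(1+\lambda_1^2)\log^3n}.$$

This settles the second case of (b).

### 3.7 No True Component Is Lost

Let $\hat H$ be the number of active components. The array $X-X^*$ has rank at most $\hat H+r$, and it equals $\xi-R$ on $\Omega$. We apply (T3) and (6) to the seminorm $m^{-1/2}\|\cdot\|_{(\hat H+r)}$, which is determined by $\tilde\theta$ and $\Omega$. This gives

$$E_{\hat q}\|X-X^*\|_1\le E_{\hat q}\|R\|_{(\hat H+r)}+\|\xi\|_{(\hat H+r)}\lesssim n\sqrt{d(\hat H+r)}.\tag{18}$$

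If $\hat H<r$, Lemma 1 bounds the left side below by $nd\lambda_r/(Cr^{N+4})$. Then $s\lesssim r^{2N+9}$, contrary to (5). This completes the proof of (a).

For (c), write $X=U+W$, where $U$ is the sum of the first $r-1$ components. By Lemma 1, at least $nd/(Cr^2)$ observed entries satisfy $|X^*_e-U_e|\ge\lambda_r/(Cr^{N+2})$.

By (3), at most $n_k/(C_3r^2)$ rows of mode $k$ have $E_{\hat q}|A_k(i,\cdot)|^2>C_3r^2H$. We discard all entries in these rows. If the constant $C_3$ is large, at least half of the entries just counted remain. Every remaining entry satisfies

$$E_{\hat q}|W_e|\le\hat c_r\prod_kE_{\hat q}|A_k(e_k,\cdot)|\lesssim\hat c_r(r^2H)^{N/2}.$$

Summing $|X_e^*-U_e|\le|X^*_e-X_e|+|W_e|$ over the remaining entries and using (18), we obtain

$$\sqrt s/r^{N+4}\lesssim\sqrt H+\sqrt d\,\hat c_r(r^2H)^{N/2}.$$

Since $r\le H$ and $s\ge(TH)^b$, it follows that $d\hat c_r^2\ge T$. This completes the proof of Theorem 1. □

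### 3.8 Consequences

In the following corollaries, the data are as in Section 2.3, and $n\to\infty$ with $N$, $\beta$ and $r$ fixed. We assume that $r\le H\le\min(\sqrt n,d/C_0)$ and that $\bar s$ is at most polynomial in $n$. We put $b'=5b+2$. Each conclusion holds with probability tending to one, for every global solution of VB or simpleVB, whether $\sigma$ is known or estimated.

Taking $T=\log^4n$ in (b) gives the result for matrix completion.

**Corollary 1** *Let $N=2$, $\lambda_1=O(\sigma_*)$ and $\min(d,s)\ge(\log n)^{b'}$. Then exactly $r$ components are active.*

Letting $T$ diverge slowly in (b) gives the result for densely observed tensors.

**Corollary 2** *Let $p>0$ be fixed, $\lambda_1=O(\lambda_r)$ and $s\to\infty$. Then exactly $r$ components are active, for any order $N$.*

Taking $T=\log n$ in (a) and (c) covers sparsely observed tensors.

**Corollary 3** *Let $d\ge(\log n)^{b'}$ and $s\ge(H\log n)^{b'}$. Then exactly $r$ components satisfy $d\hat c_h^2>\hat\sigma^2$, for any order $N$.*

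The requirements on $d$ and $s$ in Corollaries 1 and 2 are close to those for estimating the factors at all. If $d$ is bounded, a positive fraction of the rows has no observation. If $s$ is bounded, a coordinate of the weakest component has mean squared error at least $1/(1+\beta^Ns)$, even when all other coordinates are revealed.

## 4 Comparison with Exact Empirical Bayes

Pruning by VB has long been recognized as an effect of the approximation [12]. Section 3.5 suggests that, without the approximation, surplus components would survive. We confirm this in a setting covered by Corollary 2.

**Proposition 1** *Let $N\ge3$ and $p=1$, let $r<H$ be fixed, and let $\sigma=\sigma_*$ be known. For any true amplitudes, with probability at least $1/2-o(1)$, no maximizer of the exact marginal likelihood $Z_\theta$ has $r$ or fewer active components.*

(Proof) Take $\sigma=1$, and suppose that such a maximizer exists. As a function of an inactive amplitude, $Z_\theta$ extends to a smooth even function on $\mathbb R$. Its second derivative at zero is

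$$Z_\theta\,E_{p_\theta(\cdot|Y)}\big[\|R\|^2-m\big].$$

This must be nonpositive, so some $U$ of rank at most $r$ has $\|Y-U\|^2\le m$.

The array $U-X^*$ lies in a tensor product of subspaces of dimension at most $2r$. The projection of $\xi$ onto that space has squared norm at most $(2r)^N\|\xi\|_{\rm op}^2$, which is $O(n)$ with probability tending to one. Hence $\|\xi\|^2\le m+O(n)$. Since $n=o(\sqrt m)$, this has probability $1/2+o(1)$ by the central limit theorem. □

This is an instance of the familiar behavior of a variance component on the boundary of its range [7]. It persists however strong the true components are, while VB succeeds with probability tending to one under the conditions of Corollary 2.

## 5 Conclusion and Discussion

We have shown that the empirical VB objective selects the true rank of incomplete matrices and of tensors, when the factors are Gaussian and condition (5) holds together with one of the conditions in Theorem 1(b). Factor-wise and column-wise independence need not give the same solution in these models, but they select the same rank. The conclusion also holds for all stationary points of nearly minimal free energy. Under the same conditions, a stationary point with the wrong number of components exceeds the minimum by at least $n/(Tr)^b$.

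The result has several limitations. We assumed Gaussian true factors and independent, uniform sampling. For fully-observed matrices, the condition in [16] is sharper, and allows deterministic matrices and proportional rank. Our exponent $b$ is large, and we did not try to optimize it. The prior variances are point estimates, as in [14], so the Gamma hyperpriors of [3, 25] are not covered.

For sparsely observed tensors, and for sparsely observed matrices with very small noise, we proved only that the surplus amplitudes are negligible. We did not prove that they are zero. That would require a bound on (11) that excludes large cancellations between components on a few entries.

Finally, Theorem 1 is a statement about the objective, and it does not guarantee that an iterative algorithm reaches a nearly minimal free energy. For tensors, related optimization problems are NP-hard in the worst case [9]. For matrices, combining our result with a spectral initialization seems a promising next step.
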